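# The query complexity of testing whether a matrix is a kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many entries of a similarity matrix must be evaluated to decide whether it is a kernel matrix. The input is a symmetric $n\times n$ matrix with bounded entries that is either positive semidefinite or at squared Frobenius distance at least $\epsilon n^2$ from every such matrix. For testers that choose their queries adaptively, the known bounds were $\Omega(\epsilon^{-1})$ and $\mathcal O(\epsilon^{-2})$. We improve both and show that the complexity is $\epsilon^{-2}/\log^{\Theta(1)}(1/\epsilon)$. The lower bound holds for all adaptive randomized testers and is proved by coupling two Langevin diffusions. The upper bound is attained by a non-adaptive tester with $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$ queries. We also prove that this saving requires two-sided error: adaptive testers that never reject a kernel matrix need $\Omega(\epsilon^{-2})$ queries.

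## 1 INTRODUCTION

We study the problem of deciding, from a few entries of a symmetric matrix $A\in[-1,1]^{n\times n}$, which of the following holds:

$$
A\succeq 0\qquad\text{or}\qquad \min_{B\succeq0}\|A-B\|_F^2\ \ge\ \epsilon n^2. \tag{1}
$$

In machine learning, $A_{ij}$ is the similarity between two data points, and positive semidefiniteness (PSD) is the condition under which kernel methods and Gaussian processes apply. Many useful similarities violate it (Chen et al., 2009; Feragen et al., 2015). Each entry may require a sequence alignment or a model evaluation, so the relevant cost is the number of entries read.

Bakshi et al. (2020) introduced problem (1). They gave a tester with $\tilde{\mathcal O}(\epsilon^{-4})$ queries and proved that *non-adaptive* testers need $\tilde\Omega(\epsilon^{-2})$. Nenadov and Verlinde (2026) reduced the upper bound to $\mathcal O(\epsilon^{-2})$ by checking a random principal submatrix of order $\mathcal O(1/\epsilon)$.

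These results leave the complexity of (1) open by a quadratic factor. Standard procedures for kernel matrices, such as pivoted Cholesky factorization, use the entries already seen to select the next ones. To our knowledge, the only lower bound that covers such *adaptive* testers is $\Omega(1/\epsilon)$, obtained by hiding a negative block of order $\sqrt\epsilon\, n$. We close this gap up to the exponent of a logarithm. Our contributions are as follows.

- **Adaptive lower bound:** every randomized tester, adaptive or not, needs $\Omega(\epsilon^{-2}/\log^{144}(1/\epsilon))$ queries.
- **A faster tester:** $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$ non-adaptive queries suffice. A polylogarithmic loss in the lower bound is therefore unavoidable.
- **One-sided error:** an adaptive tester that always accepts PSD matrices needs $\Omega(\epsilon^{-2})$ queries, which is tight. Detecting indefiniteness is thus strictly cheaper than certifying it.
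- **Other norms and oracles:** we obtain the complexity, up to logarithms, for every Schatten norm with $2\le p<\infty$ and for testers that read whole columns.

## 2 RELATED WORK

**Table 1:** Query bounds for problem (1), with $n\ge1/\epsilon$.

| Result | Bound | Queries | Error |
|---|---|---|---|
| Bakshi et al. (2020) | $\tilde{\mathcal O}(\epsilon^{-4})$ | non-adaptive | one-sided |
| Nenadov and Verlinde (2026) | $\mathcal O(\epsilon^{-2})$ | non-adaptive | one-sided |
| Bakshi et al. (2020) | $\tilde\Omega(\epsilon^{-2})$ | non-adaptive | two-sided |
| Hidden block (folklore) | $\Omega(\epsilon^{-1})$ | adaptive | two-sided |
| **This work:** Theorem 4.2 | $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$ | non-adaptive | two-sided |
| **This work:** Theorem 4.5 | $\tilde\Omega(\epsilon^{-2})$ | adaptive | two-sided |
| **This work:** Theorem 4.6 | $\Omega(\epsilon^{-2})$ | adaptive | one-sided |

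**Testing and estimating spectra.** Bakshi et al. (2020) also gave a one-sided tester that detects $\lambda_{\min}(A)\le-\epsilon n$ with $\tilde{\mathcal O}(\epsilon^{-2})$ queries. Bhattacharjee et al. (2024) and Swartworth and Woodruff (2025) approximate all eigenvalues from sampled entries. Needell et al. (2022) test semidefiniteness with linear measurements, which form a stronger oracle.

**Query lower bounds.** The non-adaptive bound of Bakshi et al. (2020) is built from cycle graphs that agree locally but have different spectra. We keep this idea, but replace the edges by dense noisy blocks, since an adaptive tester can trace a sparse graph by scanning rows. Adaptive lower bounds are known for PCA with matrix-vector products, through a planted spike (Simchowitz et al., 2018), and for Max-Cut with entry queries (He, 2026). A bounded number of spikes cannot serve here. An $\epsilon$-far matrix with $\mathcal O(1)$ negative eigenvalues has $\lambda_{\min}\le-\Omega(\sqrt\epsilon\,n)$ and is caught with $\tilde{\mathcal O}(1/\epsilon)$ queries.

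**Nyström approximation and moment methods.** Our tester combines three known tools. The first is the Nyström approximation (Williams and Seeger, 2001), with a residual bound of the type proved by Rudi et al. (2015). The second is the estimation of spectral moments by products along cycles (Kong and Valiant, 2017). The third is the use of Chebyshev polynomials to gain a logarithm, as in support size estimation (Wu and Yang, 2019).

**Decay of correlations.** Diffusions are a classical tool for bounding correlations under convex potentials (Helffer and Sjöstrand, 1994; Funaki and Spohn, 1997). Our potential is not convex, and its interaction graph is chosen by the tester. We deal with both issues through the fact that a posterior sample has the same joint law with the data as the planted signal (Nishimori, 2001).

## 3 ALGORITHM

### 3.1 Notation and setting

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten norm. For lists of indices $X,Y$, possibly with repetitions, $A_{XY}$ is the corresponding submatrix. The negative part of a symmetric matrix is $A_-$, so the minimum in (1) equals $\|A_-\|_F^2$. We call $A$ *$\epsilon$-far* if $\|A_-\|_F^2\ge\epsilon n^2$.

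A *tester* is a randomized algorithm that reads entries of a symmetric $A\in[-1,1]^{n\times n}$. It must accept PSD inputs and reject $\epsilon$-far inputs, each with probability at least $2/3$. It is *one-sided* if it always accepts PSD inputs. Its cost is its worst-case number of queries.

Throughout, $\epsilon$ is below a sufficiently small absolute constant and $\ell:=\log(1/\epsilon)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Deflated moment test

With a sufficiently large absolute constant $C_1$, set

$$
k=\Big\lfloor\frac{\ell}{40}\Big\rfloor,\quad \Lambda=\frac{(2k+1)^2\epsilon}{8},\quad \rho=4\Lambda,\quad m=\Big\lceil\frac{C_1\ell}{\Lambda}\Big\rceil,\quad M=\Big\lceil\frac{640}{\epsilon}\Big\rceil,\quad s=\Big\lceil\frac1\rho\Big\rceil .
$$

The tester first subtracts a Nyström approximation from $A$, which leaves a residual $R$. If $A\succeq0$, the eigenvalues of $R/n$ are then likely to lie in $[0,\Lambda]$. To look for negative eigenvalues, we use the polynomial

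$$
g(\lambda)=\prod_{h=1}^k\Big(1-\frac{\lambda}{z_h}\Big),\qquad z_h=\Lambda\sin^2\frac{\pi h}{2k+1}.
$$

The classical product formula for $\sin((2k+1)\varphi)$ states that $g(\Lambda\sin^2\varphi)=\frac{\sin((2k+1)\varphi)}{(2k+1)\sin\varphi}$. Hence

$$
\lambda g(\lambda)^2\le\frac\epsilon8\ \text{ on }[0,\Lambda],\qquad g(\lambda)\ge1\ \text{ on }(-\infty,0]. \tag{2}
$$

Write $g(\lambda)^2=\sum_{i=0}^{2k}c_i\lambda^i$. The quantity to be estimated is

$$
T(R):=\sum_{\lambda}\lambda^2g(\lambda)^2=\sum_{i=0}^{2k}c_i\operatorname{tr}\big((R/n)^{i+2}\big),
$$

where the first sum runs over the eigenvalues of $R/n$. Given lists $U_1,\dots,U_{2k+2}$ of $s$ independent uniform indices each, an unbiased estimator is

$$
\hat T(R):=\sum_{i=0}^{2k}c_i\hat\tau_{i+2},\qquad \hat\tau_j:=s^{-j}\operatorname{tr}\big(R_{U_1U_2}R_{U_2U_3}\cdots R_{U_jU_1}\big). \tag{3}
$$

> **Algorithm 1: Deflated moment test**
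>
> 1. Draw independent uniform indices forming lists $S,Y$ of length $m$, a list $X$ of length $M$, and lists $U_1,\dots,U_{2k+2}$ of length $s$.
> 2. Reject if $A_{SS}\not\succeq0$.
> 3. Define $\phi_i=(A_{SS}^\dagger)^{1/2}A_{Si}$, replaced by $0$ if its norm exceeds $1$. Define $R_{ij}=A_{ij}-\langle\phi_i,\phi_j\rangle$.
> 4. Reject if a row of $R_{XY}$ has squared norm above $2m\Lambda$, or if $\|R_{XY}\|>2\Lambda\sqrt{Mm}$.
> 5. Accept if $\hat T(R)\le\epsilon/4$, and reject otherwise.

**Cost of the test.** The vectors $\phi_i$ are computed only for sampled indices. Both $m$ and $(2k+2)s$ are $\mathcal O(1/(\epsilon\ell))$. Up to symmetry, every entry read lies in a submatrix with $\mathcal O(1/\epsilon)$ rows and $\mathcal O(1/(\epsilon\ell))$ columns, which is fixed in Step 1. The number of arithmetic operations is polynomial in $1/\epsilon$.

## 4 COMPLEXITY ANALYSIS

### 4.1 General upper bound

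Call a symmetric $n\times n$ matrix $R$ *regular* if

$$
\max_{i,j}|R_{ij}|\le2,\qquad \max_i\frac1n\sum_jR_{ij}^2\le\rho,\qquad \frac{\|R\|}{n}\le\rho .
$$

For such matrices, the estimator (3) is accurate although it uses only $o(1/\epsilon)$ indices. All proofs are given in the appendix.

**Lemma 4.1.** *If $R$ is regular, then the standard deviation of $\hat T(R)$ is $\mathcal O(\ell^3\epsilon^{9/8})$.*

Step 4 of the algorithm catches residuals that are not close to regular. For the remaining ones, (2) separates the two cases.

**Theorem 4.2.** *For every $n$, Algorithm 1 is a non-adaptive tester for problem (1) with $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$ queries.*

### 4.2 The limits of adaptivity

Let $q$ be a large even integer and set

$$
d=2^q,\qquad N=q^{32}d,\qquad n_0=qN,\qquad \beta=q^{-13}d^{-1/2},\qquad D=\lfloor d/q^2\rfloor. \tag{4}
$$

We call a quantity *negligible* if it is $\mathcal O(n_0^{-r})$ for every fixed $r$ as $q\to\infty$. Note that $\log n_0=\Theta(q)$.

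Split $[n_0]$ into *layers* $I_1,\dots,I_q$ of size $N$, and put $I_{q+1}=I_1$. *Link* $t$ is the set of pairs $I_t\times I_{t+1}$. Let $J=I_{d/2}\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, where $I_{d/2}$ is an identity matrix. Then $e^{\theta J}$ is a rotation of $\mathbb R^d$ and $e^{\pi J}=-I$.

Draw independent standard Gaussian vectors $a_i\in\mathbb R^d$ and scalars $Z_{ij}$. For an angle $\theta$ and a pair $(i,j)$ in link $t$, define

$$
W_{ij}=W_{ji}=\beta\langle a_i,O_ta_j\rangle+Z_{ij},\qquad O_1=\dots=O_{q-1}=I,\quad O_q=e^{\theta J}. \tag{5}
$$

All other entries of $W$ are zero. The hard instance is

$$
A=\Big(1-\frac4{q^2}\Big)I-\frac{W}{2\beta N}.
$$

The cases $\theta=0$ and $\theta=\pi$ differ by the sign of the signal on one link. This sign moves $d=\tilde\Omega(n_0)$ eigenvalues across zero.

**Lemma 4.3.** *Except with negligible probability, the following holds for $\theta\in\{0,\pi\}$. The entries of $A$ lie in $[-1,1]$. If $\theta=\pi$, then $A\succeq0$. If $\theta=0$, then at least $d$ eigenvalues of $A$ are at most $-3/q^2$.*

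**Theorem 4.4.** *For every algorithm that reads at most $D^2/2$ entries of $W$ adaptively, the total variation distance between its outputs under $\theta=0$ and $\theta=\pi$ is negligible, uniformly over algorithms.*

The proof bounds the derivative of the log-likelihood in $\theta$. By rotation invariance, this derivative is the posterior mean of a statistic on link $q/2$. Reflecting the latent vectors negates that statistic, while it changes the posterior potential only on link $q$. It therefore suffices to couple the posterior with its reflection so that they nearly agree on the opposite side of the cycle.

The main obstacle is that the tester can read some rows completely, and these rows create strong interactions in the posterior. We identify the leading part of these interactions and cancel it with a preconditioner. The preconditioned Langevin dynamics then contracts disagreements by a factor $\mathcal O(1/q)$ every three layers.

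**Theorem 4.5.** *For $n\ge1/\epsilon$, every tester for problem (1) makes $\Omega(\epsilon^{-2}/\log^{144}(1/\epsilon))$ queries.*

### 4.3 One-sided error

A one-sided tester may reject only if the entries it has read admit no PSD completion with bounded entries. This rules out the saving in Theorem 4.2.

**Theorem 4.6.** *For $n\ge1/\epsilon$, every one-sided tester for problem (1), adaptive or not, makes $\Omega(\epsilon^{-2})$ queries.*

Together with the upper bound of Nenadov and Verlinde (2026), this shows that the one-sided complexity is $\Theta(\epsilon^{-2})$.

### 4.4 Other norms and oracles

**Corollary 4.7.**

1. *Fix $2\le p<\infty$. For small $\delta$ and $n\ge\delta^{-p/(p-1)}$, the query complexity of distinguishing $A\succeq0$ from $\|A_-\|_p\ge\delta n$ is $\tilde\Theta(\delta^{-2p/(p-1)})$.*
2. *If each query returns a whole column and $n\ge1/\epsilon$, the query complexity of problem (1) is $\epsilon^{-1}/\log^{\Theta(1)}(1/\epsilon)$.*

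The second statement implies that no pivoting rule gains more than a polylogarithmic factor over uniform sampling in the worst case.

## 5 LIMITATIONS

We do not determine the exponent of the logarithm for two-sided testers. Our bounds place it between $1$ and $144$, and neither value has been optimized. The constants in Algorithm 1 are large, so its advantage is asymptotic, and we have not evaluated it numerically. The lower bounds concern arbitrary matrices and leave room for faster tests within structured families of similarity functions.

## 6 CONCLUSION

We studied the number of similarity evaluations needed to test whether a matrix is a kernel matrix, and showed that

1. the complexity over all adaptive randomized testers is $\epsilon^{-2}/\log^{\Theta(1)}(1/\epsilon)$, and
2. the complexity rises to $\Theta(\epsilon^{-2})$ when rejection requires a certificate.

It remains open whether adaptivity saves a power of the logarithm.

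## References

- A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. *FOCS*, 2020.
- R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. *Algorithmica*, 2024.
- Y. Chen, E. Garcia, M. Gupta, A. Rahimi, and L. Cazzanti. Similarity-based classification: concepts and algorithms. *JMLR*, 2009.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. Feragen, F. Lauze, and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.
- T. Funaki and H. Spohn. Motion by mean curvature from the Ginzburg–Landau $\nabla\phi$ interface model. *Communications in Mathematical Physics*, 1997.
- S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
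- B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 1994.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.
- D. Needell, W. Swartworth, and D. Woodruff. Testing positive semidefiniteness using linear measurements. *FOCS*, 2022.
- R. Nenadov and L. Verlinde. Positive semidefiniteness of random submatrices. arXiv:2611.25662, 2026.
- H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.
- G. Royer. *An Initiation to Logarithmic Sobolev Inequalities*. AMS, 2007.
- M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 2007.
- A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
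- W. Swartworth and D. Woodruff. Tight sampling bounds for eigenvalue approximation. *SODA*, 2025.
- J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
- C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

# APPENDIX

## A AUXILIARY LEMMAS

We use four known results.

**Lemma A.1** (Rudelson and Vershynin, 2007, Theorem 3.1). *Let $y$ be a random vector with $\|y\|\le B$ and $\|\mathbb E yy^\top\|\le1$, and let $y_1,\dots,y_r$ be independent copies, $r\ge2$. If $\alpha:=CB\sqrt{\log r/r}<1$, then $\mathbb E\|\frac1r\sum_iy_iy_i^\top-\mathbb Eyy^\top\|\le\alpha$.*

**Lemma A.2** (Davidson and Szarek, 2001, Theorem II.13). *Let $G$ be an $r\times r'$ matrix of independent standard Gaussians, $r'\le r$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt{r'}+t$ of $\sqrt r$.*

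**Lemma A.3** (Gaussian case of Tropp, 2011, Theorem 2.3). *Let $(\gamma_h)$ be a finite adapted sequence, each term standard Gaussian given the past. Let $(B_h)$ be predictable symmetric $r\times r$ matrices with $\sum_hB_h^2\preceq vI$. Then $\Pr(\|\sum_h\gamma_hB_h\|\ge t)\le2re^{-t^2/(2v)}$.*

**Lemma A.4.** *Let $V$ be a polynomial of degree at most four with $V(x)\ge\frac12\|x\|^2$, let $\Sigma\succ0$, and let $B_u$ be a Brownian motion. The equation $dx=-\Sigma\nabla V(x)\,du+\sqrt2\,\Sigma^{1/2}dB_u$ has a unique global strong solution, and the probability measure proportional to $e^{-V}$ is stationary.*

Indeed, the drift is locally Lipschitz, and the generator applied to $V$ is at most $\operatorname{tr}(\Sigma\nabla^2V)$. This is bounded by a multiple of $1+V$, so there is no explosion. After the substitution $x=\Sigma^{1/2}x'$, stationarity is the standard reversibility of a non-exploding Langevin diffusion (Royer, 2007, Section 2.2).

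The next lemma transfers hard instances to larger dimensions.

**Lemma A.5.** *Let $A$ be symmetric of order $n_0\le n$. Fix a map $f:[n]\to[n_0]$ whose fibers have size at least $\lfloor n/n_0\rfloor$, and set $\tilde A_{ij}=A_{f(i)f(j)}$. If $A\succeq0$, then $\tilde A\succeq0$. Moreover, $\|\tilde A_-\|_p/n\ge\|A_-\|_p/(2n_0)$ for all $p\ge1$.*

*Proof.* Repeating vectors in a Gram representation gives the first claim. For the second, let $h=\lfloor n/n_0\rfloor\ge n/(2n_0)$. Up to a permutation, $\tilde A$ has a principal submatrix equal to the Kronecker product of $A$ with the $h\times h$ all-ones matrix. Its nonzero eigenvalues are $h$ times those of $A$. Cauchy interlacing completes the proof. ∎

One entry of $\tilde A$ costs one query to $A$, and one column costs at most $n_0$ queries.

## B ANALYSIS OF THE DEFLATED MOMENT TEST

In this section, $x,y,x_1,x_2,\dots$ denote independent uniform indices, and $o(1)$ refers to $\epsilon\to0$. The parameters satisfy $m\le M$, $\log M\le2\ell$, $s\rho\ge1$ and $m\rho\to\infty$.

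### B.1 Variance of the estimator

*Proof of Lemma 4.1.* Put $R^{(l)}=R^l/n^{l-1}$. Regularity gives, for all $l\ge1$ and all indices $i,i'$,

$$
\mathbb E_y\big(R^{(l)}_{iy}\big)^2\le\rho^{2l-1},\qquad \big|R^{(l)}_{ii'}\big|\le2\rho^{l-1}. \tag{6}
$$

For the first bound, apply $(R/n)^{l-1}$ to row $i$. The second is assumed for $l=1$. For $l\ge2$, it follows from Cauchy–Schwarz applied to rows $i$ and $i'$, with $(R/n)^{l-2}$ between them.

The estimator $\hat\tau_j$ is an average of $s^j$ cyclic products, each using one position from every list $U_1,\dots,U_j$. Consider two products that use the same position in exactly $t$ specified lists. Such pairs form a fraction at most $s^{-t}$ of all pairs. If $t=0$, the products are independent.

If $t\ge1$, the shared indices cut the cycle into arcs of lengths $l_1,\dots,l_t$ with sum $j$. Integrating out the other indices shows that the covariance is at most

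$$
\mathbb E\prod_{h=1}^t\big(R^{(l_h)}_{x_hx_{h+1}}\big)^2\le4\rho^{2l_t-2}\prod_{h<t}\rho^{2l_h-1}=4\rho^{2j-t-1},\qquad x_{t+1}:=x_1.
$$

Here we bounded the last factor pointwise by (6) and then integrated $x_t,\dots,x_2$ in turn. Therefore

$$
\operatorname{Var}\hat\tau_j\le4\rho^{2j-1}\sum_{t=1}^j\binom jt(s\rho)^{-t}\le4\cdot2^j\rho^{2j-1}.
$$

The coefficients $c_i$ alternate in sign, so the triangle inequality in $L^2$ gives

$$
\sqrt{\operatorname{Var}\hat T}\le4\rho^{3/2}\sum_i|c_i|(\sqrt2\rho)^i=4\rho^{3/2}g(-\sqrt2\rho)^2 .
$$

Since $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$, we have $z_h\ge\rho h^2/(2k+1)^2$. With $w=2^{1/4}(2k+1)$, it follows that

$$
g(-\sqrt2\rho)^2\le\prod_{h\ge1}\Big(1+\frac{w^2}{h^2}\Big)^2=\Big(\frac{\sinh\pi w}{\pi w}\Big)^2\le e^{2\pi w}\le e^{15k+8}\le e^8\epsilon^{-3/8}.
$$

Finally, $\rho^{3/2}=\mathcal O(\ell^3\epsilon^{3/2})$. ∎

### B.2 Correctness

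*Proof of Theorem 4.2.* The queries were counted in Section 3.2. We treat the two kinds of input separately.

**PSD inputs.** Write $A_{ij}=\langle u_i,u_j\rangle$ with $\|u_i\|\le1$, and let $\Pi$ project onto the span of $\{u_i:i\in S\}$. Step 2 does not reject. We have $\langle\phi_i,\phi_j\rangle=\langle\Pi u_i,\Pi u_j\rangle$, so no $\phi_i$ is replaced. Thus $R_{ij}=\langle w_i,w_j\rangle$ with $w_i=(I-\Pi)u_i$.

We apply Lemma A.1 three times, with $B=\Lambda^{-1/2}$ and $r\in\{m,M\}$. For large $C_1$ we have $\alpha\le1/200$. By Markov's inequality, each deviation is then at most $1/2$ with probability at least $0.99$.

Let $G=\mathbb Eu_xu_x^\top$. The first application, to the vector $(G+\Lambda I)^{-1/2}u_x$, gives

$$
\frac1m\sum_{i\in S}u_iu_i^\top\succeq G-\frac12(G+\Lambda I).
$$

Every unit vector $z$ with $\Pi z=0$ therefore satisfies $z^\top Gz\le\Lambda$. Hence $\mathbb Ew_xw_x^\top\preceq\Lambda I$. It follows that $R$ is regular and that the eigenvalues of $R/n$ lie in $[0,\Lambda]$. Their sum is at most $1$, so (2) gives $T(R)\le\epsilon/8$.

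Condition on such a list $S$. The other two applications, to the vector $w_x/\sqrt\Lambda$, give

$$
\sum_{i\in X}w_iw_i^\top\preceq2M\Lambda I,\qquad\sum_{i\in Y}w_iw_i^\top\preceq2m\Lambda I.
$$

These bounds imply that Step 4 does not reject. By Lemma 4.1 and Chebyshev's inequality, $\hat T(R)\le\epsilon/4$ with probability $1-o(1)$. The tester accepts with probability at least $0.97-o(1)$.

**Far inputs.** Condition on any list $S$ that passes Step 2. Then $|R_{ij}|\le2$. Also $R\preceq A$, so $\|R_-\|_F^2\ge\epsilon n^2$. Define

$$
\mathcal B=\{i:\mathbb E_yR_{iy}^2>\rho\},
$$

and let $R'$ be $R$ with the rows and columns in $\mathcal B$ set to zero.

*Case 1: $|\mathcal B|>\epsilon n/128$.* With probability at least $1-e^{-5}$, the list $X$ contains some $i\in\mathcal B$. The sum $\sum_{j\in Y}R_{ij}^2$ has mean above $m\rho$ and variance at most four times its mean. It exceeds $m\rho/2=2m\Lambda$ with probability at least $1-16/(m\rho)$, and Step 4 rejects.

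*Case 2: $R'/n$ has an eigenvalue $\lambda$ with $|\lambda|>\rho$.* Take an eigenvector $v$ with $\mathbb Ev_x^2=1$. It vanishes on $\mathcal B$, and Cauchy–Schwarz gives $v_i^2\le\rho/\lambda^2\le1/\rho$. The statistic $F=v_X^\top R_{XY}v_Y/(Mm)$ has mean $\lambda$, and

$$
\operatorname{Var}F\le\Big(\frac1M+\frac1m\Big)\lambda^2\,\mathbb Ev_x^4+\frac{\mathbb E[v_x^2R_{xy}^2v_y^2]}{Mm}\le\frac{2\lambda^2}{m\rho}+\frac1{m^2}=o(\lambda^2).
$$

Both $\|v_X\|^2/M$ and $\|v_Y\|^2/m$ have mean $1$ and variance at most $1/(m\rho)$. With probability $1-o(1)$ we obtain $\|R_{XY}\|\ge\frac12|\lambda|\sqrt{Mm}>2\Lambda\sqrt{Mm}$, and Step 4 rejects.

*Case 3: neither of the above.* Then $R'$ is regular and $\|R-R'\|_F^2\le8|\mathcal B|n\le\epsilon n^2/16$. The distance to the PSD cone is $1$-Lipschitz, so $\|R'_-\|_F^2\ge\frac9{16}\epsilon n^2$. By (2), $T(R')\ge\frac9{16}\epsilon$. Lemma 4.1 gives $\hat T(R')>\epsilon/4$ with probability $1-o(1)$.

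The lists $U_j$ meet $\mathcal B$ with probability at most $(2k+2)s\epsilon/128=o(1)$. Otherwise $\hat T(R)=\hat T(R')$, so the tester rejects with probability $1-o(1)$. ∎

## C LOWER BOUND FOR ADAPTIVE TESTERS

We collect the latent vectors as the rows of $a\in\mathbb R^{n_0\times d}$, and write $a_S$ for the rows in a set $S$. From (4),

$$
b:=\beta\sqrt N=q^3,\qquad \kappa:=\beta\sqrt d=q^{-13},\qquad b^4\kappa=1/q .
$$

### C.1 Spectrum of the hard instances

*Proof of Lemma 4.3.* By Lemma A.2, except with negligible probability, every $a_{I_t}$ has singular values within $3\sqrt d$ of $\sqrt N$, and the noise block of every link has norm at most $3\sqrt N$. The symmetric noise matrix $Z$ is a cyclic block shift plus its transpose, so $\|Z\|\le6\sqrt N=6\beta N/b$. In particular, $|W_{ij}|\le(1+o(1))\beta N$, and the entries of $A$ lie in $[-1,1]$.

Let $K_\theta$ be the adjacency matrix of the $q$-cycle, with weight $\cos\theta\in\{1,-1\}$ on its last edge. Let $\mathsf A$ be block diagonal with blocks $a_{I_1},\dots,a_{I_q}$. Then $W=\beta\mathsf A(K_\theta\otimes I)\mathsf A^\top+Z$, where the identity has order $d$. The polar factor $\mathsf U$ of $\mathsf A$ has orthonormal columns and satisfies $\|\mathsf A/\sqrt N-\mathsf U\|\le3\sqrt{d/N}$. Hence

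$$
\Big\|\frac W{\beta N}-\mathsf U(K_\theta\otimes I)\mathsf U^\top\Big\|\le Cq^{-3}.
$$

The largest eigenvalue of $K_0$ is $2$, and that of $K_\pi$ is $2\cos(\pi/q)$. By Weyl's inequality, for $\theta=0$ at least $d$ eigenvalues of $A$ are at most $-4q^{-2}+Cq^{-3}\le-3q^{-2}$. For $\theta=\pi$,

$$
\lambda_{\min}(A)\ge(\pi^2/2-4)q^{-2}-Cq^{-3}>0 .\qquad\blacksquare
$$

### C.2 Transcripts and the posterior

By conditioning on its random seed, we may assume that the algorithm in Theorem 4.4 is deterministic. All estimates below are uniform in the algorithm and in $\theta\in[0,\pi]$.

We give the algorithm extra information. Call a query *paid* if it asks for a link entry that has not yet been revealed. Once an index has occurred in $D$ paid queries, it becomes *heavy*, and the rest of its row is revealed for free in a fixed order.

Let $H$ be the final set of heavy indices and $L$ its complement, the *light* indices. Then:

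- $|H|\le D$, since there are at most $D^2/2$ paid queries.
- Each index occurs in at most $D$ paid queries.
- Each light index occurs in at most $2D$ revealed pairs.
- Every revealed pair of two light indices was paid.

The *transcript* $\mathcal T$ lists the revealed pairs and their values. Let $\mathcal E$ be the set of these pairs. For $(i,j)\in\mathcal E$ in link $t$, define the residual $\xi_{ij}(a)=W_{ij}-\beta\langle a_i,O_ta_j\rangle$.

Each revealed position is determined by the earlier values. The density of $\mathcal T$, relative to its law when $W=Z$, is therefore

$$
p_\theta(\mathcal T)=\mathbb E_a\exp\Big(\frac12\sum_{(i,j)\in\mathcal E}\big(W_{ij}^2-\xi_{ij}(a)^2\big)\Big),
$$

where $a$ is standard Gaussian and $\mathcal T$ is held fixed. The posterior law $\mu$ of $a$ given $\mathcal T$ is proportional to $e^{-V}$, with

$$
V(a)=\frac12\|a\|_F^2+\frac12\sum_{(i,j)\in\mathcal E}\xi_{ij}(a)^2 .
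$$

**Lemma C.1.** *We have $\partial_\theta\log p_\theta(\mathcal T)=\mathbb E_\mu\Psi$, where*

$$
\Psi(a)=\beta\sum_{(i,j)\in\mathcal E\text{ in link }q/2}\xi_{ij}(a)\langle a_i,Ja_j\rangle .
$$

*Proof.* Allow a separate rotation $O_t=e^{\theta_tJ}$ on each link. Applying $e^{\alpha J}$ to all vectors of layer $t$ preserves the Gaussian law. In the residuals, it has the same effect as replacing $(\theta_{t-1},\theta_t)$ by $(\theta_{t-1}+\alpha,\theta_t-\alpha)$. So the density depends only on $\sum_t\theta_t$, and its derivative in $\theta_q$ equals its derivative in $\theta_{q/2}$. Differentiating under the Gaussian integral at $(0,\dots,0,\theta)$ gives the formula. ∎

### C.3 Typical latent vectors

Let $\mathcal E^\circ$ consist of the revealed pairs in links $1,\dots,q-1$. These links arrange the layers in a path. Write $j\sim i$ if $i$ and $j$ form a pair in $\mathcal E^\circ$, and let $\partial i=\{j:j\sim i\}$. For heavy $i$, the set $\partial i$ is a union of one or two full layers, and we put $\nu_i=|\partial i|\in\{N,2N\}$.

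Let $\Xi(a)$ be the symmetric matrix with entries $\xi_{ij}(a)$ on $\mathcal E^\circ$ and zeros elsewhere. Given $\mathcal T$, call $a$ *typical* if the following hold for a sufficiently large absolute constant $C_0$:

- **(T1)** $\|a_{I_t}^\top a_{I_t}-NI\|\le C_0\sqrt{Nd}$ for every $t$.
- **(T2)** $\|a_S\|\le C_0\sqrt d$ for every set $S$ with $|S|\le2D$.
- **(T3)** $\|\Xi(a)_{LL}\|\le C_0\sqrt d$ and $\|\Xi(a)_{HH}\|\le C_0\sqrt d$.
- **(T4)** $\|\Xi(a)_{HL}\Xi(a)_{LH}-\operatorname{diag}(\nu_i)_{i\in H}\|\le C_0\sqrt{Nd}$.

**Lemma C.2.** *The matrix $a$ that generated $\mathcal T$ is typical except with negligible probability.*

*Proof.* There are at most $(n_0+1)^{2D}=e^{\mathcal O(d/q)}$ sets of size at most $2D$. Lemma A.2 with $t=\sqrt{2d}$ fails with probability at most $2e^{-d}$, so we may use it simultaneously for all such sets and all layers. This gives (T1) and (T2).

Let $Z^\circ$ be the noise matrix restricted to links $1,\dots,q-1$. For the true $a$, the matrix $\Xi(a)$ agrees with $Z^\circ$ on $\mathcal E^\circ$, and in particular on all heavy rows.

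Fix a set $S$ with $|S|\le D$. The matrix $Z^\circ_{SS}$ is a block shift plus its transpose, with Gaussian blocks of order at most $D$. Hence $\|Z^\circ_{SS}\|\le C\sqrt d$.

Next, let $\Pi_t$ project onto the indices of $S$ in the layers adjacent to $I_t$ on the path. The nonzero rows of $Z^\circ_{SI_t}$ form a standard Gaussian matrix with $N$ columns, so

$$
-C\sqrt{Nd}\,\Pi_t\preceq Z^\circ_{SI_t}Z^\circ_{I_tS}-N\Pi_t\preceq C\sqrt{Nd}\,\Pi_t .
$$

Both bounds hold for all $S$ simultaneously, so we may take $S=H$. The first gives the bound on $\Xi(a)_{HH}$. Sum the second over $t$, using $\sum_t\Pi_t\preceq2I$ and $N\sum_t\Pi_t=\operatorname{diag}(\nu_i)$. Subtracting $(Z^\circ_{HH})^2$, whose norm is at most $Cd$, gives (T4).

It remains to bound $\Xi(a)_{LL}$. Condition on $a$ and expose the revealed entries in order. The noise at each new position is standard Gaussian given the past. If the $h$-th pair $(i,j)$ is paid and lies in $\mathcal E^\circ$, set $B_h=e_ie_j^\top+e_je_i^\top$, and otherwise set $B_h=0$. These matrices are predictable, and $\sum_hB_h^2\preceq DI$.

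By Lemma A.3, the noise matrix on these pairs has norm at most $\sqrt d$, except with probability $2n_0e^{-d/(2D)}\le2n_0e^{-q^2/2}$, which is negligible. It contains $\Xi(a)_{LL}$ as a principal submatrix. ∎

### C.4 A preconditioner for the posterior

Let $V^\circ$ be $V$ with the terms of link $q$ removed. Let $P$ be the $L\times H$ matrix with $P_{ij}=\beta W_{ij}$ if $j\sim i$, and zero otherwise. In the block order $(H,L)$, define

$$
\Sigma=\begin{pmatrix}I&P^\top\\P&I+PP^\top\end{pmatrix},\qquad\text{so that}\qquad \Sigma^{-1}=\begin{pmatrix}I+P^\top P&-P^\top\\-P&I\end{pmatrix}.
$$

The matrix $\Sigma$ is positive definite and depends only on $\mathcal T$. It connects only layers at distance at most two on the path. It acts on $\mathbb R^{n_0\times d}$ by left multiplication, and operator norms on this space refer to the Frobenius norm.

**Lemma C.3.** *Let $a,a'$ be typical. Put $\Delta=a-a'$ and*

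$$
\Phi=\Delta-\Sigma\big(\nabla V^\circ(a)-\nabla V^\circ(a')\big). \tag{7}
$$

*Then, for every $t$,*

$$
\|\Phi_{I_t}\|_F\le\frac Cq\sum_{t'\in[q]:\,|t'-t|\le3}\|\Delta_{I_{t'}}\|_F .
$$

*Proof.* We have $\nabla V^\circ(a)=a-\beta\Xi(a)a$. For $j\sim i$,

$$
\Xi(a)_{ij}-\Xi(a')_{ij}=-\beta\big(\langle\Delta_i,a_j\rangle+\langle a_i',\Delta_j\rangle\big).
$$

Hence $\nabla V^\circ(a)-\nabla V^\circ(a')=\mathcal K\Delta$ for the linear operator $\mathcal K=I-\beta\Xi(a')+\mathcal D+\mathcal F$, where

$$
(\mathcal Dx)_i=\beta^2\sum_{j\sim i}\langle x_i,a_j\rangle a_j,\qquad(\mathcal Fx)_i=\beta^2\sum_{j\sim i}\langle a_i',x_j\rangle a_j .
$$

We compare $\mathcal K$ with $\Sigma^{-1}$ term by term.

*The operator $\mathcal D$.* It acts on row $i$ as $\beta^2a_{\partial i}^\top a_{\partial i}$. For light $i$, this has norm at most $C\kappa^2$ by (T2). For heavy $i$, it is within $Cb\kappa$ of $\beta^2\nu_iI$ by (T1).

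*The operator $\mathcal F$.* For each $i$,

$$
\|(\mathcal Fx)_i\|^2\le\beta^4\|a_{\partial i}\|^2\sum_{j\sim i}\langle a'_i,x_j\rangle^2.
$$

We have $\|a_{\partial i}\|^2\le CN$ for every $i$, and $\|a_{\partial i}\|^2\le Cd$ for light $i$. The same bounds hold for $a'$, and $\|a'_H\|^2\le Cd$. Summing separately over heavy and light $i$ gives

$$
\|\mathcal Fx\|_F^2\le C\beta^4\sum_j\big(N\|a'_H\|^2+d\|a'_{\partial j}\|^2\big)\|x_j\|^2\le C\beta^4Nd\,\|x\|_F^2 .
$$

Thus $\|\mathcal F\|\le Cb\kappa$.

*The matrix $\beta\Xi(a')$.* Its $HH$ and $LL$ blocks have norm at most $C\kappa$ by (T3). Since heavy rows are fully revealed, $P-\beta\Xi(a')_{LH}$ is a sum of two block shifts with blocks $\beta^2a'_{L\cap I_t}(a'_{H\cap I_{t\pm1}})^\top$. By (T1) and (T2),

$$
\|P-\beta\Xi(a')_{LH}\|\le Cb\kappa .
$$

Combining this with (T4) yields $\|P\|\le Cb$ and $\|P^\top P-\beta^2\operatorname{diag}(\nu_i)\|\le Cb^2\kappa$.

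Together, these estimates give $\|\mathcal K-\Sigma^{-1}\|\le Cb^2\kappa$ and $\|\Sigma\|\le Cb^2$. Therefore

$$
\|I-\Sigma\mathcal K\|\le Cb^4\kappa=C/q .
$$

The operator $\mathcal K$ connects only layers at distance at most one, so $I-\Sigma\mathcal K$ connects only layers at distance at most three. Since $\Phi=(I-\Sigma\mathcal K)\Delta$, the claim follows. ∎

### C.5 Coupling the posterior with its reflection

*Proof of Theorem 4.4.* Let $\Gamma=\operatorname{diag}(1,-1,\dots,1,-1)\in\mathbb R^{d\times d}$, so that $\Gamma J\Gamma=-J$. The map $a\mapsto a\Gamma$ preserves all inner products $\langle a_i,a_j\rangle$. It therefore preserves $V^\circ$ and typicality, and it changes the sign of $\Psi$.

Let $\bar\mu$ be the image of $\mu$ under this map. Its potential is $\bar V(a)=V(a\Gamma)$, and

$$
\mathbb E_{\bar\mu}\Psi=-\mathbb E_\mu\Psi. \tag{8}
$$

The gradients of $V$, $\bar V$ and $V^\circ$ agree on layers $2,\dots,q-1$.

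**The coupling.** Given $\mathcal T$, draw $a(0)\sim\mu$ and $a'(0)\sim\bar\mu$ independently. With one further independent Brownian motion $B_u$ in $\mathbb R^{n_0\times d}$, solve

$$
da=-\Sigma\nabla V(a)\,du+\sqrt2\,\Sigma^{1/2}dB_u,\qquad da'=-\Sigma\nabla\bar V(a')\,du+\sqrt2\,\Sigma^{1/2}dB_u .
$$

By Lemma A.4, each process is stationary given $\mathcal T$. So, for every fixed $u$, both $(\mathcal T,a(u))$ and $(\mathcal T,a'(u)\Gamma)$ have the joint law of the transcript and the true latent matrix. By Lemma C.2, $a(u)$ and $a'(u)$ are both typical except with negligible probability, uniformly in $u$. From now on, $\mathbb E$ also averages over $\mathcal T$.

To control the exceptional event, put $\Theta(u)=n_0+\|W\|_F+\|a(u)\|_F+\|a'(u)\|_F$. Unconditionally, $a(u)$ and $a'(u)$ are standard Gaussian matrices. Every fixed moment of $\Theta(u)$ is thus bounded by a polynomial in $n_0$, uniformly in $u$.

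Define $\Delta(u)$ and $\Phi(u)$ as in (7). We always have $\|\Phi(u)\|_F\le\Theta(u)^C$. Apply Lemma C.3 on the typical event and Cauchy–Schwarz on its complement. This gives a negligible $\eta$ such that, for all $u$ and $t$,

$$
\mathbb E\|\Phi_{I_t}(u)\|_F\le\frac Cq\sum_{|t'-t|\le3}\mathbb E\|\Delta_{I_{t'}}(u)\|_F+\eta. \tag{9}
$$

**Decay along the path.** Let $4\le t\le q-3$. The rows of $\Sigma$ in layer $t$ involve only layers $2,\dots,q-1$. The Brownian terms cancel in $\Delta$, so $\frac{d}{du}\Delta_{I_t}=-\Delta_{I_t}+\Phi_{I_t}$. Equivalently,

$$
\Delta_{I_t}(u)=e^{-u}\Delta_{I_t}(0)+\int_0^ue^{-(u-v)}\Phi_{I_t}(v)\,dv. \tag{10}
$$

For every layer and time, $\mathbb E\|\Delta_{I_t}(u)\|_F\le2\sqrt{Nd}$. Put $\delta_t=\limsup_{u\to\infty}\mathbb E\|\Delta_{I_t}(u)\|_F$. Equations (9) and (10) imply

$$
\delta_t\le\frac{C}{q}\max_{|t'-t|\le3}\delta_{t'}+\eta,\qquad4\le t\le q-3 .
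$$

Starting from $t\in\{q/2,q/2+1\}$, we can iterate this inequality $\lfloor q/7\rfloor$ times without leaving its range. For these two layers,

$$
\delta_t\le2\sqrt{Nd}\,(C/q)^{\lfloor q/7\rfloor}+2\eta, \tag{11}
$$

which is negligible because $\log n_0=\Theta(q)$.

**The likelihood derivative.** The polynomial $\Psi$ depends only on layers $q/2$ and $q/2+1$. Let $\zeta(u)$ be the sum of $\|\Delta_{I_t}(u)\|_F$ over these two layers. The mean value theorem gives $|\Psi(a(u))-\Psi(a'(u))|\le\Theta(u)^C\zeta(u)$. By (8) and Cauchy–Schwarz, for every $u$,

$$
2\,\mathbb E\big|\mathbb E_\mu\Psi\big|\le\mathbb E\big[\Theta^C\zeta\big]\le\big(\mathbb E\zeta\big)^{1/2}\big(\mathbb E[\Theta^{2C}\zeta]\big)^{1/2}.
$$

The last factor is bounded by a polynomial in $n_0$. Letting $u\to\infty$ and using (11), we find that $\mathbb E|\mathbb E_\mu\Psi|$ is negligible, uniformly in $\theta$.

Finally, $p_\pi-p_0=\int_0^\pi p_\theta\,\partial_\theta\log p_\theta\,d\theta$. The total variation distance between the two transcript laws is therefore at most

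$$
\frac12\int_0^\pi\mathbb E_\theta\big|\partial_\theta\log p_\theta(\mathcal T)\big|\,d\theta ,
$$

where $\mathbb E_\theta$ denotes expectation under angle $\theta$. By Lemma C.1, this is negligible. The output is a function of the transcript, so the theorem follows. ∎

### C.6 Query lower bounds

*Proof of Theorem 4.5.* Choose the largest even $q$ with $9/(4q^{37}n_0)\ge\epsilon$. Since $n_0=q^{33}2^q$, we have $q=\Theta(\ell)$, $n_0=\Theta(\epsilon^{-1}q^{-37})$ and $n_0\le1/\epsilon\le n$.

Enlarge $A$ to order $n$ by Lemma A.5. On the event of Lemma 4.3, the matrix $\tilde A$ has bounded entries and is PSD if $\theta=\pi$. If $\theta=0$, then

$$
\frac{\|\tilde A_-\|_F^2}{n^2}\ge\frac{9d}{4q^4n_0^2}=\frac9{4q^{37}n_0}\ge\epsilon .
$$

Run a tester on $\tilde A$, stopping it if it reads a value outside $[-1,1]$ or exceeds its query budget. Its acceptance probabilities for the two angles differ by at least $1/3-o(1)$. By Theorem 4.4, its budget exceeds

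$$
D^2/2=\Theta(n_0^2q^{-70})=\Theta(\epsilon^{-2}\ell^{-144}).\qquad\blacksquare
$$

*Proof of Corollary 4.7.* For the first statement, put $\epsilon=\delta^{p/(p-1)}$. Since $\|A_-\|_p^p\le\|A_-\|_F^2\|A_-\|^{p-2}$, a matrix with $\|A_-\|_p\ge\delta n$ is $\epsilon$-far or has $\lambda_{\min}\le-\epsilon n$. Bakshi et al. (2020) give an algorithm with $\tilde{\mathcal O}(\epsilon^{-2})$ queries that always accepts PSD inputs and rejects with probability at least $2/3$ in the latter case. Run it together with Algorithm 1, and reject if either rejects.

For the lower bound, the enlarged instance with $\theta=0$ satisfies $\|\tilde A_-\|_p/n\ge\frac32q^{-35}d^{1/p-1}$. Choose the largest even $q$ for which this is at least $\delta$. Then $n_0\le1/\epsilon$ and $d=\tilde\Omega(1/\epsilon)$, so Theorem 4.4 gives a lower bound of $D^2/2=\tilde\Omega(\epsilon^{-2})$.

For the second statement, Algorithm 1 reads $\mathcal O(1/(\epsilon\ell))$ columns. In the proof of Theorem 4.5, each column of $\tilde A$ costs at most $n_0$ entries of $W$. Hence at least $D^2/(2n_0)=\Omega(\epsilon^{-1}\ell^{-107})$ columns are needed. ∎

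## D LOWER BOUND FOR ONE-SIDED TESTERS

*Proof of Theorem 4.6.* Let $G$ be a symmetric $r\times r$ matrix with zero diagonal and independent standard Gaussian entries above it. Set $A=I-G/(1.9\sqrt r)$.

With probability $1-o(1)$ as $r\to\infty$, the entries of $A$ lie in $[-1,1]$. By Wigner's semicircle law, with probability $1-o(1)$ a constant fraction of the eigenvalues of $G$ exceed $1.95\sqrt r$. Hence $\|A_-\|_F^2\ge c_0r$ for an absolute constant $c_0\in(0,1)$. Take $r=\lfloor c_0/(4\epsilon)\rfloor$. By Lemma A.5, the enlargement $\tilde A$ is a valid $\epsilon$-far input with probability $1-o(1)$.

Suppose that a one-sided tester makes at most $Q=\lfloor\alpha^3r^2\rfloor$ queries, for a small constant $\alpha$. Simulate it on $\tilde A$ as in Section C.6. By adding queries, we may assume that it reads exactly $Q$ distinct entries above the diagonal of $G$.

Let $\hat G$ be the symmetric matrix that keeps these entries and is zero elsewhere. The unread entries remain centered, so $\hat G$ is the conditional expectation of $G$ given the transcript and the random seed. We claim that

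$$
\mathbb E\|\hat G\|\le1.1\sqrt r. \tag{12}
$$

Let $h=\lceil\alpha r\rceil$. Split a unit vector as $x=v+w$, where $v$ keeps the $h$ coordinates of largest magnitude. Then $\|w\|_\infty\le h^{-1/2}$ and $2\|v\|\|w\|\le1$. The form $w^\top\hat Gw$ is affine in each coordinate, so its extrema over a cube occur at vertices. Therefore

$$
\|\hat G\|\le F(\hat G)+\frac1h\max_{z\in\{\pm1\}^r}|z^\top\hat Gz|,\qquad F(G):=\max_{|S|=h}\big(\|G_{SS}\|+\|G_{SS^c}\|\big).
$$

For fixed $S$, the quantity $\|G_{SS}\|+\|G_{SS^c}\|$ has mean at most $\sqrt r+C\sqrt h$ and is $C$-Lipschitz in the independent Gaussian entries. The function $F$ is convex. Jensen's inequality, Gaussian concentration and a union bound over $S$ give

$$
\mathbb EF(\hat G)\le\mathbb EF(G)\le\sqrt r+C\sqrt{h\log(er/h)} .
$$

For fixed $z$, the variable $z^\top\hat Gz$ is a sum of $Q$ terms, each $\mathcal N(0,4)$ given the past. It is thus $\mathcal N(0,4Q)$, and

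$$
\frac1h\,\mathbb E\max_z|z^\top\hat Gz|\le\frac{4\sqrt{Qr}}h\le4\sqrt{\alpha r}.
$$

For a sufficiently small absolute constant $\alpha$ and large $r$, these bounds prove (12).

By Markov's inequality, $\|\hat G\|\le1.9\sqrt r$ with probability at least $0.42$. On this event, $I-\hat G/(1.9\sqrt r)$ is PSD with unit diagonal, so its entries lie in $[-1,1]$. Its enlargement agrees with every answer that the tester received, and the tester must accept.

The rejection probability is therefore at most $0.58$, whereas correctness requires at least $2/3-o(1)$. This contradiction shows that more than $\lfloor\alpha^3r^2\rfloor=\Omega(\epsilon^{-2})$ queries are needed. ∎
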